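# Causal Conclusions from Optimal Bayesian Networks in the Presence of Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based methods such as Greedy Equivalence Search (GES) fit a directed acyclic graph (DAG) to the observed variables, and their causal guarantees assume that no common cause is hidden. Without that assumption they still converge to an inclusion-optimal DAG, but the causal meaning of this DAG has been known only in special cases. We determine it for any number of observed, latent and selection variables, under the Markov and faithfulness conditions. By following Markov blankets from one marginal to the next, we prove that every optimal DAG is Markov equivalent, over the observed variables, to a supergraph of the true causal graph. Hence none of its compelled edges points from an effect to a cause, and every identification formula that would be justified if the DAG were a perfect map remains correct. In the absence of selection, we give necessary and sufficient criteria for reading off non-causation, absence of confounding and direct causation. Deciding whether one variable must be a possibly indirect cause of another is coNP-hard.

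## 1 Introduction

A standard way to learn causal structure is to search for a DAG with a high score, such as BIC. If the observed distribution is faithful to a DAG, both GES and exact score maximization recover its equivalence class in the large sample limit (Chickering, 2002). With hidden common causes there may be no such DAG. The usual remedy is a method designed for latent variables, such as FCI (Spirtes et al., 2000), which returns a partial ancestral graph (PAG).

This leaves open which causal conclusions of a DAG search survive hidden variables. Chickering and Meek (2002) proved that GES still returns an inclusion-optimal DAG, which is a statistical guarantee. Mani et al. (2006) gave a causal guarantee for exactly four measured variables: if the best DAG is the Y-structure $Z_1\to X\leftarrow Z_2,\ X\to Y$, then $X$ is an unconfounded cause of $Y$. They left more complex structures for future work. Ramsey et al. (2025) found that simply converting the learned DAG to a PAG is accurate in simulations, and presented this as a heuristic without a correctness guarantee. The obvious generalization of the four-variable theorem is in fact false.

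**Example 1.** Let $L$ be latent, and let the true graph be
$$Z_1\to X\leftarrow Z_2,\qquad X\to W\leftarrow L\to Y\leftarrow A .$$
One sparsest DAG that represents the observed distribution is
$$\mathcal D_1:\quad Z_1\to X\leftarrow Z_2,\qquad X\to W,\qquad \{X,W,A\}\to Y .$$
It contains an induced Y-structure on $Z_1,Z_2,X,Y$, although $X$ is not a cause of $Y$.

We show that a general guarantee nevertheless exists. Our contributions are threefold.

1. We prove that every optimal DAG is Markov equivalent to the DAG built from a true causal order, and that it is a perfect map of a supergraph of the true causal graph (Theorems 2 and 3).
2. We characterize the valid conclusions about identification of effects, non-causation, absence of confounding and direct causation (Corollary 1 and Theorem 4). We also extend the Y-structure theorem to any number of variables (Theorem 5).
3. We prove that deciding whether an optimal DAG entails "$X$ is a cause of $Y$" is coNP-hard (Theorem 6).

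## 2 Related Works

**DAG search with hidden variables.** There can be exponentially many inclusion-optimal classes (Nielsen et al., 2003). Ogarrio et al. (2016) showed that the GES skeleton contains the true adjacencies, and that its unshielded triples are oriented correctly when they also occur in the true PAG. They use this to initialize FCI, so their causal conclusions rest on further independence tests. The same holds for the sound algorithms of Ramsey et al. (2025). Ghosh et al. (2026) describe how confounding shifts the DAG posterior in linear Gaussian networks.

**Reasoning from equivalence classes.** Visible edges (Zhang, 2008), the generalized adjustment criterion (Perković et al., 2018) and the IDP algorithm (Jaber et al., 2019) give conclusions that hold in every causal graph represented by a PAG. They presuppose the correct PAG. The PAG of a learned DAG is generally incorrect, as in Example 1.

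**Blankets and orders.** Xie et al. (2024) learn local structure with latent variables by visiting one Markov blanket at a time. They keep the information that survives marginalization, and stop once only leaves remain. We apply this idea to the prefixes of a variable order. Exchanging consecutive variables by covered edge reversals is an established technique (Peña, 2011; Solus et al., 2021; Lam et al., 2022), whose consistency guarantees assume a DAG on the observed variables.

We know of no earlier result that gives a general causal interpretation to the learned DAG itself when variables are hidden.

## 3 Preliminaries

### 3.1 Graph Terminology and Notations

**Causal graphs.** A causal graph $\mathcal G$ is a DAG on observed, latent and selection variables $\mathbf O\cup\mathbf L\cup\mathbf S$, with $|\mathbf O|=n$. We write $An(\cdot)$ for ancestors in $\mathcal G$, each vertex being its own ancestor, and put $\mathbf O_S=\mathbf O\cap An(\mathbf S)$. For distinct observed $X$ and $Y$:

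- $X$ is a *cause* of $Y$ if $X\in An(Y)$.
- $X$ is a *direct cause* of $Y$ if some directed path from $X$ to $Y$ has only latent interior vertices.
- $X$ and $Y$ are *confounded* if some latent variable has such paths to both.

**I-maps.** The *observed separations* of $\mathcal G$ are the statements $\mathbf X\perp\mathbf Y\mid\mathbf Z$, for disjoint subsets of $\mathbf O$, such that $\mathbf Z\cup\mathbf S$ d-separates $\mathbf X$ from $\mathbf Y$. A DAG $\mathcal D$ on $\mathbf O$ is an *I-map* of $\mathcal G$ if all its d-separations are observed separations. It is a *perfect map* if the two collections coincide.

The Markov equivalence class of $\mathcal D$ is $[\mathcal D]$. Its CPDAG $\mathcal C$ directs the edges on which all members agree and leaves the others undirected. We write $pa(Y)$ for the set of $X$ with $X\to Y$ in $\mathcal C$.

**Markov blankets.** For $Y\in\mathbf U\subseteq\mathbf O$, define
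$$MMB_{\mathbf U}(Y)=\{X\in\mathbf U\setminus\{Y\}: X\not\perp Y\mid \mathbf U\setminus\{X,Y\}\}.$$
This is the Markov blanket of $Y$ in the maximal ancestral graph of the marginal on $\mathbf U$. Following Xie et al. (2024), $MMB^+_{\mathbf U}(Y)$ also includes $Y$. We call $Y$ a *leaf of* $\mathbf U$ if $Y\notin An((\mathbf U\setminus\{Y\})\cup\mathbf S)$.

**Orders.** In an order $\pi$ of $\mathbf O$, the *prefix* of $Y$ consists of $Y$ and its predecessors. Let $Pa_\pi(Y)$ be the blanket of $Y$ in its prefix, and let $\mathcal D_\pi$ be the DAG with these parent sets. An order is *causal* if $\mathbf O_S$ comes first and every other variable is a leaf of its prefix. When $\mathbf S=\emptyset$, this says that causes precede their effects.

**Known results.** We use five facts.

- **F1** (Lauritzen et al., 1990). In a DAG, $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in the moral graph of the ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf Z$.
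- **F2** (Pearl, 1988). $\mathcal D_\pi$ is an I-map, and it is a subgraph of every I-map that has $\pi$ as a topological order.
- **F3** (Chickering, 1995). An edge $W\to Y$ is *covered* if the parents of $Y$ are exactly $W$ and the parents of $W$. Reversing a covered edge gives a Markov equivalent DAG.
- **F4** (see Andersson et al., 1997). DAGs are equivalent if and only if they have the same skeleton and V-structures. A CPDAG has no partially directed cycle, and $pa(\cdot)$ is constant on each undirected component. The members of $[\mathcal D]$ arise by orienting each component acyclically and without V-structures. If a graph has such an orientation, it has one in which any prescribed vertex has no parent.
- **F5** (Tian and Pearl, 2002; Richardson, 2003). Let $\mathbf S=\emptyset$ and let $\tau$ be causal. Let the *district* $Dis_\tau(Y)$ consist of $Y$ and all variables joined to it by chains of confounded pairs within its prefix. Then $Pa_\tau(Y)\cup\{Y\}$ consists of the members of $Dis_\tau(Y)$ and their direct causes.

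**Standard Assumption.** The observed distribution $P$ is Markov and faithful: its conditional independences are exactly the observed separations of $\mathcal G$.

### 3.2 Problem Definition

The data come from a structural causal model (SCM) on an unknown $\mathcal G$. The learner searches over DAGs on $\mathbf O$.

**Definition 1.** An I-map $\mathcal D$ is *optimal* for $\mathcal G$ if no member of $[\mathcal D]$ remains an I-map after an edge is deleted.

An I-map with the fewest edges or parameters is optimal. So is an inclusion-optimal I-map, meaning one whose set of separations is maximal.

Suppose that $P$ is fixed and is either strictly positive discrete or nonsingular Gaussian. With probability tending to one, the BIC maximizer is an I-map with the fewest parameters, and GES with BIC returns an inclusion-optimal class (Chickering, 2002; Chickering and Meek, 2002). Our results on optimal DAGs therefore apply to both methods in the large sample limit.

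**Goal.** We say that $\mathcal D$ *entails* a statement if the statement is true of every causal graph for which $\mathcal D$ is optimal. We want to determine what $\mathcal D$ entails.

## 4 The MMB-Sort Procedure

**Basic idea.** We take a topological order of the learned DAG and sort it into a causal order by exchanging consecutive variables. The exchanges are chosen so that none of them makes the DAG worse. An optimal DAG cannot be improved either, so it stays in its equivalence class throughout. The procedure consults the true graph and serves only in the analysis.

### 4.1 Principle of the Procedure

Three questions arise.

- **Q1.** Which exchanges are safe?
- **Q2.** Do safe exchanges suffice to reach a causal order?
- **Q3.** Which causal model does the resulting DAG describe?

The first is answered by comparing blankets in two nested marginals. All proofs are in Appendix A.

**Theorem 1 (Blanket Exchange).** *Let $W,Y\in\mathbf U\subseteq\mathbf O$, where $W$ is a leaf of $\mathbf U$ and $Y$ is not. Then either $W\notin MMB_{\mathbf U}(Y)$, or*
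$$MMB_{\mathbf U}(Y)=MMB^+_{\mathbf U\setminus\{Y\}}(W).$$

Thus, if such a prefix $\mathbf U$ of $\pi$ ends with $W,Y$, then in $\mathcal D_\pi$ these variables are nonadjacent or joined by a covered edge. Exchanging them loses no independence.

### 4.2 The Sequential Approach

> **Algorithm 1: MMB-Sort**
>
> **Input:** an order $\pi$ of $\mathbf O$.
>
> For $i=2,\dots,n$, let $Y$ be the variable in position $i$. Exchange $Y$ with its immediate predecessor as long as none of these stop rules holds:
>
> - **R1.** $Y$ is in the first position.
> - **R2.** The immediate predecessor of $Y$ is in $\mathbf O_S$.
> - **R3.** $Y$ is a leaf of its current prefix.
>
> **Output:** the final order $\tau$.

**Example 2.** In Example 1, start from $\pi=(Z_1,Z_2,W,A,Y,X)$. Then $Pa_\pi(W)=\{Z_1,Z_2\}$, $Pa_\pi(Y)=\{Z_1,Z_2,W,A\}$, and all other variables are parents of $X$. Only $X$ moves.

- It passes $Y$ along a covered edge. The parent sets of $X$ and $Y$ become $\{Z_1,Z_2,W\}$ and $\{X,W,A\}$.
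- It passes $A$, to which it is no longer adjacent.
- It passes $W$ along a covered edge and stops by R3. The resulting DAG is $\mathcal D_1$.

**Theorem 2 (Correctness of MMB-Sort).** *Let $\mathcal D$ be an I-map of $\mathcal G$ with topological order $\pi$, and let $\tau$ be the output of Algorithm 1.*

1. *The order $\tau$ is causal. Edge deletions and at most $\binom n2$ covered reversals transform $\mathcal D$ into $\mathcal D_\tau$, passing only through I-maps.*
2. *If $\mathcal D$ is optimal, then $\mathcal D_\tau\in[\mathcal D]$.*
3. *If $\mathbf S=\emptyset$ and $\mathbf U_0$ is an initial segment of $\pi$, then every variable that precedes a member of $\mathbf U_0$ in $\tau$ lies in $An(\mathbf U_0)$.*

This answers Q2. When $\mathbf L=\mathbf S=\emptyset$ we have $\mathcal D_\tau=\mathcal G$, and part 1 reduces to Meek's conjecture, proved by Chickering (2002).

In Example 1, F5 shows that causal orders produce only two DAGs, according to whether $W$ precedes $Y$. Both have six edges, which confirms that $\mathcal D_1$ is a sparsest I-map.

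**Remark 1.** Optimality cannot be weakened to minimality of $\mathcal D$ alone. In Example 2, no edge can be deleted from $\mathcal D_\pi$. Yet it contains the V-structure $W\to X\leftarrow A$, and $X$ is a cause of $W$.

Our main result answers Q3.

**Theorem 3 (Embedding).** *Let $\mathcal D$ be optimal for $\mathcal G$. Then $\mathcal D$ is a perfect map of a causal graph $\mathcal G^+$ that is obtained from $\mathcal G$ by adding edges between observed variables and adding childless selection variables. If $\mathbf S=\emptyset$, no selection variable is added, and $\mathcal G^+=\mathcal G\cup\mathcal D_\tau$.*

The true SCM is also an SCM on $\mathcal G^+$: its functions ignore the added arguments, and the added selection variables always select. The learned class therefore contains a correct causal model, some of whose arrows are idle.

## 5 Causal Conclusions

### 5.1 Conclusions That Transfer Unchanged

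Call a statement about a causal graph *hereditary* if it stays true when edges or childless selection variables are deleted. Non-causation and absence of confounding are hereditary. So is the statement "the formula $f(P)$ equals a given interventional or counterfactual quantity in every SCM on the graph with positive $P$", because an SCM on a subgraph is also an SCM on the graph.

**Corollary 1.** *A DAG $\mathcal D$ entails a hereditary statement if and only if the statement is true of every causal graph of which $\mathcal D$ is a perfect map. This holds both when selection is allowed and when it is excluded. In either setting, an edge $X\to Y$ of the CPDAG entails $Y\notin An(\{X\}\cup\mathbf S)$.*

In particular, without selection, every adjustment set (Perković et al., 2018) and every IDP formula (Jaber et al., 2019) obtained from the PAG of an optimal DAG is correct. Whenever its DAG search reaches an optimum, the heuristic of Ramsey et al. (2025) is therefore sound for arrowheads and for effect identification, although its adjacencies and tails can be wrong.

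### 5.2 Graphical Criteria

For the rest of Section 5, causal graphs have no selection variables.

**Definition 2.** An ordered pair $(W,Y)$ is *nested* if $W$ and $Y$ are adjacent in $\mathcal C$ and $pa(W)\subseteq pa(Y)$.

An undirected edge is nested in both directions. For an edge $X\to Y$ of $\mathcal C$, the pair $(Y,X)$ is never nested. The pair $(X,Y)$ fails to be nested exactly when some $Z\in pa(X)$ is not adjacent to $Y$, which is the basic pattern of a visible edge (Zhang, 2008).

**Theorem 4 (Complete Criteria).** *Let $X,Y\in\mathbf O$ be distinct.*

1. *$\mathcal D$ entails that $X$ is not a cause of $Y$ if and only if no member of $[\mathcal D]$ has a directed path from $X$ to $Y$.*
2. *$\mathcal D$ entails that $X$ and $Y$ are not confounded if and only if neither $(X,Y)$ nor $(Y,X)$ is nested.*
3. *$\mathcal D$ entails that $X$ is a direct cause of $Y$ if and only if $X\in pa(Y)$, the pair $(X,Y)$ is not nested, and there is no nested pair $(W,Y)$ with $X\in pa(W)$.*

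The next theorem shows that the triangle in Example 1 is the only thing that can spoil a Y-structure.

**Theorem 5 (General Y-Structures).** *Let $\mathcal D$ be optimal for $\mathcal G$.*

1. *Suppose that $\mathcal C$ contains $Z\to X\to Y$ with $Z,Y$ nonadjacent, and contains no path $X\to W\to Y$ with $(W,Y)$ nested. Then $X$ is a cause of $Y$, and the two are not confounded.*
2. *Suppose that no pair $(X,W)$ is nested and that $P$ is positive. Then, for $Y\notin pa(X)\cup\{X\}$,*
$$P(y\mid do(x))=\sum_{\mathbf z}P(y\mid x,pa(X)=\mathbf z)\,P(pa(X)=\mathbf z),$$
*with an integral in the continuous case.*

This includes the "near-Y" structure and the Y-structures with measured confounders that Mani et al. (2006) left for future work.

**Example 3.** The DAG $\mathcal D_1$ is its own CPDAG. Its nested pairs are $(Z_1,X)$, $(Z_2,X)$, $(A,Y)$ and $(W,Y)$. Theorem 4 certifies $X$ as an unconfounded direct cause of $W$. The pair $(W,Y)$ blocks the same conclusion about $Y$. Theorem 5 still identifies the effect of $X$ on $Y$, and the formula evaluates to $P(y)$, which is the true value.

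### 5.3 Complexity of Entailed Causation

Theorem 5 gives a sufficient condition for $X$ to be a cause of $Y$. Unless P = NP, no condition checkable in polynomial time is both necessary and sufficient.

**Theorem 6 (Hardness).** *Given $\mathcal D$, $X$ and $Y$, it is coNP-hard to decide whether $\mathcal D$ entails that $X$ is a cause of $Y$. This holds even when $[\mathcal D]=\{\mathcal D\}$. It also holds if "optimal" is replaced by "an I-map with the fewest edges".*

## 6 Conclusion and Further Work

A score-based search that ignores hidden variables returns, in the limit, an equivalence class that represents a supergraph of the true causal graph. All hereditary conclusions can be drawn from it as though it were a perfect map. Direct causation has a simple exact criterion, while general causation is hard to certify.

The guarantees assume faithfulness and are pointwise asymptotic. Completeness refers to what the learned DAG alone entails, and the true PAG can be more informative. Finite-sample and high-dimensional versions remain open.

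## A Proofs

For $\mathbf U\subseteq\mathbf O$, form $M(\mathbf U)$ by moralizing the subgraph of $\mathcal G$ on $An(\mathbf U\cup\mathbf S)$ and then deleting $\mathbf S$. A *$\mathbf U$-link* is a path in $M(\mathbf U)$ with no interior vertex in $\mathbf U$. By F1, for distinct $X,Y\in\mathbf U$,
$$X\in MMB_{\mathbf U}(Y)\iff\text{a }\mathbf U\text{-link joins }X\text{ and }Y .$$
To exhibit a link it suffices to exhibit a walk with no interior vertex in $\mathbf U$.

**Lemma 1.** *If $W$ is a leaf of $\mathbf U$, its neighbors in $M(\mathbf U)$ are parents of $W$ in $\mathcal G$, and they are pairwise adjacent.*

*Proof.* A child of $W$ in $An(\mathbf U\cup\mathbf S)$ would be an ancestor of some member of $\mathbf U\cup\mathbf S$. By acyclicity that member is not $W$, so $W$ would not be a leaf. Hence $W$ has no child in this set, and its moral neighbors are its parents. Moralization joins them. ∎

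### A.1 Proof of Theorem 1

Assume $W\in MMB_{\mathbf U}(Y)$, and fix a $\mathbf U$-link $p$ between $W$ and $Y$.

Let $X\in MMB_{\mathbf U}(W)\setminus\{Y\}$, and concatenate a link from $X$ to $W$ with $p$. By Lemma 1, the two vertices next to $W$ on this walk are equal or adjacent. We can therefore bypass $W$, which gives $X\in MMB_{\mathbf U}(Y)$. Hence
$$MMB^+_{\mathbf U}(W)\subseteq MMB^+_{\mathbf U}(Y).\tag{1}$$

Put $\mathbf U'=\mathbf U\setminus\{Y\}$. Since $Y$ is not a leaf, $M(\mathbf U')=M(\mathbf U)$. A $\mathbf U'$-link from $W$ to $X\in\mathbf U'$ either avoids $Y$, and is then a $\mathbf U$-link, or ends with a $\mathbf U$-link from $Y$ to $X$. Conversely, a $\mathbf U$-link from $W$ is a $\mathbf U'$-link, and a $\mathbf U$-link from $Y$ can be preceded by $p$. Thus
$$MMB^+_{\mathbf U'}(W)=\big(MMB^+_{\mathbf U}(W)\cup MMB^+_{\mathbf U}(Y)\big)\setminus\{Y\}.$$
By (1), the right side equals $MMB_{\mathbf U}(Y)$. ∎

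### A.2 Proof of Theorem 2

**Part 1.** We maintain the following invariant after round $i$: among the first $i$ variables, those in $\mathbf O_S$ come first, and each of the others is a leaf of its prefix. It holds trivially for $i=1$.

Consider an exchange of $Y$ with its predecessor $W$ in round $i$, and let $\mathbf U$ be the current prefix of $Y$. No stop rule holds, so $W\notin\mathbf O_S$ and $Y$ is not a leaf of $\mathbf U$. By the invariant, $W$ is a leaf of $\mathbf U\setminus\{Y\}$.

We claim that $W\notin An(Y)$. Indeed, $Y$ is an ancestor of some $T\in(\mathbf U\setminus\{Y\})\cup\mathbf S$. If $W\in An(Y)$, then $T=W$ gives a cycle, and $T\neq W$ contradicts $W$ being a leaf of $\mathbf U\setminus\{Y\}$. Hence $W$ is a leaf of $\mathbf U$, which is its prefix after the exchange.

So every variable that $Y$ passes lies outside $\mathbf O_S$ and remains a leaf of its prefix. If $Y\in\mathbf O_S$, then R3 never holds, and $Y$ passes all its predecessors outside $\mathbf O_S$. If $Y\notin\mathbf O_S$, it stops either by R3 or with all its predecessors in $\mathbf O_S$. In the latter case it is also a leaf. The invariant is restored, and $\tau$ is causal.

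Now let $\sigma$ and $\sigma'$ be the orders before and after one exchange. By Theorem 1, $W$ and $Y$ are nonadjacent in $\mathcal D_\sigma$, or $W\to Y$ is covered. Reverse the edge if it exists. By F3, the result is an equivalent I-map with topological order $\sigma'$. By F2 it contains $\mathcal D_{\sigma'}$, and we delete the surplus edges one at a time. Each intermediate DAG contains $\mathcal D_{\sigma'}$ and is therefore an I-map.

In the same way, deletions lead from $\mathcal D$ to $\mathcal D_\pi$ at the start. There are at most $\binom n2$ exchanges.

**Part 2.** The first deletion in this sequence would be applied to a member of $[\mathcal D]$ and would produce an I-map. If $\mathcal D$ is optimal, there is no such deletion, so $\mathcal D_\tau\in[\mathcal D]$.

**Part 3.** Consider the shortest initial segment of the current order that contains $\mathbf U_0$. Initially it lies in $An(\mathbf U_0)$. It gains a variable $Y$ only when $Y$ passes its last member. At that moment R3 fails, so $Y$ is an ancestor of a member of the segment. Hence the segment stays inside $An(\mathbf U_0)$. ∎

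### A.3 Proof of Theorem 3

By Theorem 2 we may assume $\mathcal D=\mathcal D_\tau$ for a causal order $\tau=(V_1,\dots,V_n)$. Write $\mathbf U_i=\{V_1,\dots,V_i\}$. Since $\tau$ is causal,
$$\mathbf O\cap An(\mathbf U_i\cup\mathbf S)=\mathbf U_i\cup\mathbf O_S,\qquad M(\mathbf U_i)=M(\emptyset)\ \text{ whenever }V_i\in\mathbf O_S.\tag{2}$$

Construct $\mathcal G^+$ from $\mathcal G$ by treating each edge $X\to Y$ of $\mathcal D_\tau$ as follows.

- If $Y\notin\mathbf O_S$, add $X\to Y$ unless it is already present.
- If $Y\in\mathbf O_S$, and hence $X\in\mathbf O_S$, add a new childless selection variable with parents $X$ and $Y$.

**Step 1: $\mathcal G^+$ is acyclic.** List $An(\mathbf S)$ in a topological order of $\mathcal G$. Then, for each $V_i\notin\mathbf O_S$ in turn, append its unlisted ancestors in topological order. By (2), the only observed one is $V_i$ itself. Append the remaining vertices of $\mathcal G$ in topological order, and then the new selection variables. Every edge of $\mathcal G^+$ points forward in this list.

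**Step 2: $\mathcal D_\tau$ is an I-map of $\mathcal G^+$.** By F2, it suffices to show that each $V_i$ has the same blanket in $\mathbf U_i$ under both graphs.

Let $K$ be the component of $V_i$ in $M(\mathbf U_i)-\mathbf U_{i-1}$. Its set of outside neighbors in $M(\mathbf U_i)$ is $B=Pa_\tau(V_i)$. By (2), an added edge whose head lies in $An(\mathbf U_i\cup\mathbf S)$ has both ends in $\mathbf U_i$. The parents of the new selection variables already lie in $An(\mathbf S)$. So passing to $\mathcal G^+$ adds edges to $M(\mathbf U_i)$, but no vertices.

It remains to show that a new edge with one end in $K$ has its other end in $K\cup B$. There are two kinds of new edge.

*Case (a): the edge arises from the enlarged parent set of some $V_j\notin\mathbf O_S$, with $j\le i$.* One end is a variable $X\in Pa_\tau(V_j)\subseteq\mathbf U_{i-1}$, so the other end $T$ is the one in $K$. If $j=i$, then $X\in B$ by definition.

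Let $j<i$. Then $V_j$ and $Pa_\tau(V_j)$ lie outside $K$, so $T$ is a parent of $V_j$ in $\mathcal G$. Take a $\mathbf U_j$-link from $V_j$ to $X$. It is also a path in $M(\mathbf U_i)$. Its interior is latent by (2), since $\mathbf O_S\subseteq\mathbf U_j$. By Lemma 1, its second vertex is a parent of $V_j$, and is therefore equal or adjacent to $T$. This gives a walk from $T$ to $X$ that meets $\mathbf U_{i-1}$ only at $X$. Hence $X\in B$.

*Case (b): the edge joins $V_h,V_j\in\mathbf O_S$, with $V_h\in Pa_\tau(V_j)$.* One end lies outside $\mathbf U_{i-1}$, so $j\ge i$ and $V_i\in\mathbf O_S$. By (2), $M(\mathbf U_i)=M(\mathbf U_j)$. A $\mathbf U_j$-link from $V_j$ to $V_h$ meets $\mathbf U_{i-1}$ at most in $V_h$. So if either end is in $K$, the other is in $K\cup B$.

**Step 3: $\mathcal D_\tau$ has no V-structure inside $\mathbf O_S$.** Let $V_g,V_h\in Pa_\tau(V_j)$, with $g<h$ and $V_j\in\mathbf O_S$. Their $\mathbf U_j$-links to $V_j$ form a walk in $M(\emptyset)$ whose interior avoids $\mathbf U_h$. Hence $V_g\in Pa_\tau(V_h)$.

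**Step 4: every d-connection of $\mathcal D_\tau$ holds in $\mathcal G^+$.** Suppose that $X$ and $Y$ are d-connected given $\mathbf Z$ in $\mathcal D_\tau$. By F1, a path avoiding $\mathbf Z$ joins them in the moral graph of the $\mathcal D_\tau$-ancestors of $\{X,Y\}\cup\mathbf Z$.

In $\mathcal G^+$, each of these ancestors is an ancestor of $\{X,Y\}\cup\mathbf Z$ or of a selection variable. The family of a vertex outside $\mathbf O_S$, meaning the vertex and its parents, is contained in its family in $\mathcal G^+$. The family of a vertex in $\mathbf O_S$ is a clique by Step 3, so any two of its members share a new selection child.

The same path therefore exists in the corresponding moral graph of $\mathcal G^+$, where it avoids $\mathbf Z$ and all selection variables. By F1 it gives the required d-connection. Steps 2 and 4 show that $\mathcal D_\tau$ is a perfect map of $\mathcal G^+$. ∎

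### A.4 Proof of Corollary 1

A perfect map is optimal, since deleting an edge from an equivalent DAG would separate an inseparable pair. This proves "only if".

For "if", let $\mathcal D$ be optimal for $\mathcal G$. The statement is true of $\mathcal G^+$ by Theorem 3, and so it is true of $\mathcal G$ by heredity. If $\mathcal G$ has no selection variable, neither does $\mathcal G^+$.

For the last claim, take $\mathcal D_\tau\in[\mathcal D]$ with $\tau$ causal, and suppose $Y\in\mathbf O_S$. By Step 3 above and F4, we can reorient the edges inside $\mathbf O_S$, acyclically and without V-structures, so that $Y$ has no parent. No edge enters $\mathbf O_S$, so the result is a DAG with the same skeleton and V-structures. This contradicts $X\in pa(Y)$. Hence $Y\notin\mathbf O_S$, and $Y$ is a leaf of its prefix, which contains $X$. ∎

### A.5 Proof of Theorem 4

From here on $\mathbf S=\emptyset$.

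**Lemma 2.** *Let $\tau$ be causal with $\mathcal D_\tau\in[\mathcal D]$.*

1. *If $W\in Dis_\tau(Y)\setminus\{Y\}$, then $(W,Y)$ is nested.*
2. *If $X\in pa(Y)$ and $(X,Y)$ is not nested, then $X$ is a direct cause of $Y$, or $X\in pa(W)$ for some $W\in Dis_\tau(Y)\setminus\{Y\}$.*

*Proof.* For part 1, we have $Dis_\tau(W)\subseteq Dis_\tau(Y)$, so F5 gives $Pa_\tau(W)\cup\{W\}\subseteq Pa_\tau(Y)$. If the edge between $W$ and $Y$ is undirected in $\mathcal C$, the pair is nested by F4. Otherwise $\mathcal C$ contains $W\to Y$. Each $Z\in pa(W)$ is adjacent to $Y$, and $\mathcal C$ has no partially directed cycle, so $Z\in pa(Y)$.

For part 2, part 1 gives $X\notin Dis_\tau(Y)$. By F5, $X$ is a direct cause of some $W\in Dis_\tau(Y)$. Suppose $W\ne Y$. Then $X\in Pa_\tau(W)$. If this edge were undirected in $\mathcal C$, we would have $pa(X)=pa(W)\subseteq pa(Y)$, so $(X,Y)$ would be nested. Hence $X\in pa(W)$. ∎

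**Sufficiency.** Let $\mathcal D$ be optimal for $\mathcal G$, and take $\tau$ from Theorem 2. By F5, direct causes are parents in $\mathcal D_\tau$, which gives criterion 1. If two variables are confounded, the earlier lies in the district of the later, so Lemma 2(1) gives criterion 2. The two parts of Lemma 2 together give criterion 3.

**Necessity.** Every member of $[\mathcal D]$ is a causal graph for which $\mathcal D$ is optimal. This settles criterion 1, and also criterion 3 when $X\notin pa(Y)$.

For the other cases, let $(W,Y)$ be nested. Choose $\mathcal D'\in[\mathcal D]$ in which $W$ has no parent in its own component. In $\mathcal D'$, both $W$ and all its parents are parents of $Y$. Form $\mathcal G_0$ by adding to $\mathcal D'$ a latent variable $L$ with children $W$ and $Y$. For $X\in pa(W)\cup\{W\}$, form $\mathcal G_X$ from $\mathcal G_0$ by deleting $X\to Y$.

A topological order of $\mathcal D'$ is causal for each of these graphs. The only district with more than one member is that of $Y$, namely $\{W,Y\}$. By F5 the associated DAG is $\mathcal D'$, so $\mathcal D$ is an I-map.

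Moreover, every pair adjacent in $\mathcal D$ is inseparable in these graphs. Only the pair $X,Y$ in $\mathcal G_X$ needs checking. If $X=W$, the path $X\leftarrow L\to Y$ is always open. Otherwise, $X\to W\leftarrow L\to Y$ is open when $W$ is conditioned on, and $X\to W\to Y$ is open when it is not.

Hence $\mathcal D$ has the fewest edges among all I-maps, and is optimal. In $\mathcal G_0$ the nested pair is confounded, which proves necessity in criterion 2. In $\mathcal G_X$ the variable $X$ is not a direct cause of $Y$, which covers both remaining cases of criterion 3. ∎

### A.6 Proof of Theorem 5

**Part 1.** Neither $(X,Y)$ nor $(Y,X)$ is nested, so the two variables are not confounded, by Theorem 4.

Let $K$ be the undirected component of $Y$ in $\mathcal C$. Let $\mathbf A$ be the set of vertices outside $K$ that reach $K$ along edges that are undirected or point forward. By F4, $\mathbf A$ is closed under parents in every member of $[\mathcal D]$.

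Choose a member in which $Y$ has no parent in $K$, and a topological order of it that begins with $\mathbf A$ followed by $Y$. Apply Theorem 2 with $\mathbf U_0=\mathbf A\cup\{Y\}$, and let $Y_0$ be the first member of $K$ in $\tau$. Part 3 of that theorem gives $Y_0\in An(\mathbf A\cup\{Y\})$. Theorem 4(1) gives $Y_0\notin An(\mathbf A)$. Hence $Y_0\in An(Y)$.

We have $Pa_\tau(Y_0)=pa(Y_0)=pa(Y)$, so $X\in pa(Y_0)$ and $(X,Y_0)$ is not nested. Suppose that $X$ is not a direct cause of $Y_0$. By Lemma 2, some $W\in Pa_\tau(Y_0)=pa(Y)$ satisfies $X\in pa(W)\subseteq pa(Y)$. This is the excluded configuration. So $X$ is a direct cause of $Y_0$, and therefore a cause of $Y$.

**Part 2.** We use an intervention indicator (Pearl, 2009). Add an observed root $F\to X$, where $F=0$ leaves the mechanism of $X$ unchanged and $F=1$ sets $X=x$. With $\tau$ from Theorem 2, the order $(F,\tau)$ is causal for the extended graph.

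By Lemma 2(1), $X$ belongs to no district $Dis_\tau(W)$ with $W\neq X$. By F5 and F2, $\mathcal D_\tau$ with the single extra edge $F\to X$ is an I-map of the extended graph. Also, $X$ has no undirected edge in $\mathcal C$, so $Pa_\tau(X)=pa(X)$.

This I-map gives $F\perp pa(X)$ and $F\perp Y\mid\{X\}\cup pa(X)$. Therefore
$$P(y\mid F=1)=\sum_{\mathbf z}P(y\mid x,\mathbf z,F=1)\,P(\mathbf z\mid F=1)=\sum_{\mathbf z}P(y\mid x,\mathbf z,F=0)\,P(\mathbf z\mid F=0),$$
which is the stated formula. ∎

### A.7 Proof of Theorem 6

We reduce from Set Splitting, which is NP-complete (Garey and Johnson, 1979). The input consists of nonempty sets $e_1,\dots,e_q$ with union $\{1,\dots,m\}$. The question is whether some coloring $\chi:\{1,\dots,m\}\to\{1,2\}$ gives every $e_j$ both colors.

**Construction.** Let $i\le m$, $j\le q$ and $b\in\{1,2\}$. The DAG $\mathcal D$ has roots $Z_1,Z_2$ and $A^b_1,\dots,A^b_N$. Its other vertices are as follows.

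| Vertex | Parents |
|---|---|
| $X$ | $Z_1,Z_2$ |
| $E_j$ | $X$ |
| $W_i$ | all $E_j$ with $i\in e_j$ |
| $W_i^b$ | $W_i$ |
| $T_b$ | all $E_j$, all $W_i$, all $W_i^b$, and $A^b_1,\dots,A^b_N$ |
| $Y$ | $T_1,T_2$ |

Take $N$ to be one more than the number of edges that touch no $A^b_t$. Then $\mathcal D$ has $3N-1$ edges.

Every edge into $X$, $T_b$ or $Y$ belongs to a V-structure. The edges into $E_j$, $W_i$ and $W_i^b$ are then forced in turn, since reversing one would create a new V-structure. Hence $[\mathcal D]=\{\mathcal D\}$. The nested pairs are exactly
$$(Z_1,X),\quad (Z_2,X),\quad (A^b_t,T_b),\quad (W_i,T_b),\quad (W_i^b,T_b).$$

**A splitting gives a graph in which $X$ is not a cause of $Y$.** Given a splitting $\chi$, delete from $\mathcal D$ all edges into $T_1$ and $T_2$ except those from the $A^b_t$. Add a separate latent common parent for each pair $\{W_i^b,T_b\}$ and each pair $\{W_i,T_{\chi(i)}\}$. Call the result $\mathcal G$. In $\mathcal G$, $X$ is not a cause of $Y$, and the confounded pairs form two disjoint stars with centers $T_1$ and $T_2$.

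Consider a causal order $\tau$ in which each $T_b$ comes last in its star, for example a topological order of $\mathcal D$. By F5, every vertex other than $T_1,T_2$ has its parents from $\mathcal D$. The parents of $T_b$ are the $A^b_t$, all $W_i^b$, all $W_i$, and those $E_j$ for which $e_j$ contains an element of color $b$. Since $\chi$ is a splitting, $\mathcal D_\tau=\mathcal D$.

In any other causal order, some member of a star follows its center $T_b$ and acquires $A^b_1,\dots,A^b_N$ as parents. Then $\mathcal D_\tau$ has at least $3N$ edges. By Theorem 2(1), every I-map has at least as many edges as some $\mathcal D_\tau$ with $\tau$ causal. So $\mathcal D$ has the fewest edges among the I-maps of $\mathcal G$, and it is optimal.

**Such a graph gives a splitting.** Let $\mathcal D$ be optimal for a graph $\mathcal G$ in which $X$ is not a cause of $Y$. By Theorem 2, $\mathcal D=\mathcal D_\tau$ for a causal $\tau$. By Theorem 4(3), $X$ is a direct cause of every $E_j$, and each $T_b$ is a direct cause of $Y$. Hence no $E_j$ is a direct cause of $T_1$ or $T_2$.

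By Lemma 2 and the list of nested pairs, for every $j$ and $b$ there is an $i\in e_j$ with $W_i\in Dis_\tau(T_b)$. The two districts are disjoint. Otherwise the earlier of $T_1,T_2$ would lie in the district of the later, and they would be adjacent by F5. Give $i$ color 1 if $W_i\in Dis_\tau(T_1)$, and color 2 otherwise. Then every $e_j$ has both colors.

Thus $\mathcal D$ entails that $X$ is a cause of $Y$ exactly when no splitting exists. The first direction produced an I-map with the fewest edges, and the second assumed only optimality, so the reduction proves both versions of the theorem. ∎
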